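# DETERMINISTIC METHODS WITH A LINEAR-SYSTEM ORACLE NEED Ω(√n) NEWTON STEPS FOR n INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic program with equality constraints is solved by one linear system. This paper asks how many systems are needed when the constraints are inequalities. The methods considered are deterministic. They reach the matrix of the problem only through exact solutions of linear systems, of their own design, in which that matrix occurs a bounded number of times. Every such method needs $\Omega(\sqrt n)$ systems to solve linear programs, or strongly convex quadratic programs, in $n$ nonnegative variables to inverse polynomial accuracy. In this model, interior point methods are therefore optimal at that accuracy up to a logarithmic factor. With fewer than a small multiple of $\sqrt n$ systems, the best worst-case error is that of gradient methods up to a constant factor, both for convex quadratic programs and for nonconvex ones on a box.

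## 1. INTRODUCTION

The question studied here goes back to Fletcher's work on multiplier methods. For equality constraints, Fletcher [7] made the multiplier in the augmented Lagrangian a function of $x$, and so obtained a single smooth function to minimize. When the cost is quadratic and the constraints are affine, his function is quadratic, and one Newton step finds its stationary point. Glad and Polak [8] built a differentiable function of the same kind for inequalities and recommended a Gauss-Newton method for minimizing it. Their aim was to give inequalities the advantages that Fletcher had foreseen. They did not estimate the number of Newton steps this takes, even for quadratic programs.

The same question can be put to active set, semismooth Newton and interior point methods, since all of them replace inequalities by a succession of linear systems. For linear and convex quadratic programs with $n$ inequalities, path following uses $O(\sqrt n\log(n/\varepsilon))$ systems [12,13].

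The lower bounds known to us are of two kinds. The first kind concerns particular families of algorithms. Todd and Ye [14] obtain order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [6] obtain $\sqrt n$, up to logarithms, for methods that stay near the central path. Allamigeon, Gaubert and Vandame [1] show that following the path of a self-concordant barrier is not strongly polynomial.

The second kind concerns all algorithms that use a given oracle. Nemirovsky [11] treats matrix-vector products, but his hard problems are solved by one Newton step. The bounds in [4] allow complete Hessians, but need nonquadratic costs. The recent paper [16] proves that order $\varepsilon^{-2}$ first order evaluations are needed to find an $\varepsilon$-stationary point of a quadratic on a known polytope.

In this paper we give the algorithm an oracle for Newton steps. Let $A$ be the Hessian of a quadratic program or the constraint matrix of a linear program. The algorithm may write down any linear system in which $A$ occurs at most $K$ times, and it receives the exact solution. The system may be of any size, ill conditioned, or singular. All other computation is free. For fixed $K$, large $n$ and $T\le c_K\sqrt n$, we prove that every deterministic algorithm which solves $T$ systems has the following worst-case behavior.

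(i) On linear programs in $n$ nonnegative variables, it either leaves a relative residual of order $T^{-1/2}$ or misses the optimal cost by a factor of at least 100.

(ii) On strongly convex quadratic programs in $n$ nonnegative variables, with $\|A\|\le L$ and a solution of norm at most $R$, its error is at least $LR^2/(512(T+2)^2)$.

(iii) On nonconvex quadratic programs on a box, with $\|A\|\le L$ and initial gap at most $\Delta$, its Kuhn-Tucker residual is at least of order $\sqrt{L\Delta/T}$.

Gradient methods attain the rates in (ii) and (iii). Interior point methods show that the range of $T$ in (i) and (ii) can be extended by at most a logarithmic factor. Rates better than (iii) are known in other settings [15,17]. In our examples the residual is unscaled, and the number and spacing of the bounds vary with the accuracy.

The proof uses a resisting oracle, as in [11], to build a chain of variables that the algorithm must discover one link at a time. Ordinarily a linear solve crosses such a chain all at once. We prevent this by letting a signal enter each link along a vector $p-q$ and leave along $p+q$, where $p$ and $q$ are almost nonnegative. The constraint $x\ge0$ passes the signal on, because $\langle p+q,x\rangle$ is then almost as large as $\langle p-q,x\rangle$, or larger. The vectors can be chosen so that the current linear system passes on nothing.

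The bounds thus cover every deterministic choice of barrier, penalty, multiplier formula and active set rule that can be implemented with this oracle. They do not cover randomized methods, or methods that obtain further information about $A$, such as its eigenvectors or the pivots of a factorization.

## 2. THE PROBLEMS AND BUILDING BLOCKS FOR A LOWER BOUND

Let $A$ be a symmetric $n\times n$ matrix. We consider the quadratic program

$$\min\{f(x)\triangleq\tfrac12\langle x,Ax\rangle+\langle b,x\rangle \mid x\in\Omega\},\tag{1}$$

where $\Omega$ is $\mathbb R^n_+$ or a box $[0,\rho]^n$, and the linear program

$$\min\{\langle\mathbf 1,x\rangle\mid Ax=b,\ x\in\Omega=\mathbb R^n_+\}.\tag{2}$$

In (2), $A$ will be an orthogonal projector. Any consistent system of linear equations can be written in this way.

**Notation:** Superscripts denote components, and vector inequalities hold componentwise. We write $\mathbf 1$ for the vector of ones, $e_j$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $S^+$ for the Moore-Penrose inverse of $S$. The constants $c,C_0,C_1,\dots$ are positive and absolute. □

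**Definition 1:** A point $x\in\Omega$ is an *$\varepsilon$-K-T point* of (1) if

$$\langle\nabla f(x),x-y\rangle\le\varepsilon\|x-y\|\qquad\forall y\in\Omega.\tag{3}$$

Equivalently, some nonnegative complementary multipliers make the norm of the gradient of the Lagrangian at most $\varepsilon$. □

**Definition 2:** A *query of order $K$* consists of a vector $d$ and matrices $S_0,G_1,\dots,G_K,H_1,\dots,H_K$, of any compatible sizes. Its *answer* consists of

$$z=S(A)^+d,\qquad\text{where } S(A)\triangleq S_0+\sum_{l=1}^K G_lAH_l,\tag{4}$$

together with the products $AH_1z,\dots,AH_Kz$. □

Queries of order one include a product with $A$, a system with matrix $A+D$ for any chosen $D$, and the optimality system of $f$ on any chosen affine subspace. The Newton system of an interior point method for (2) has order two. The first $K$ steps of a preconditioned Krylov sequence form one query of order $K$.

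The method of [8] also fits. For bound constraints, its multiplier formula separates by coordinates, so its augmented Lagrangian has the form

$$F(x)=f(x)+\sum_j\varphi\bigl(x^j,(Ax+b)^j\bigr).$$

Its value, its gradient and the penalty test require two products with $A$. On each smooth piece, its Hessian is $A+D_0+D_1A+AD_1+AD_2A$, with known diagonal matrices $D_i$. After introducing the unknown $y=Az$, Newton's equation for the step $z$ becomes a query of order two. The same holds for any variant obtained by changing the $D_i$.

**Algorithm Model**

**Data:** Integers $T,K\ge1$; all the data of the problem except $A$; the bounds $L,R,\Delta$, where relevant.

**Step 0:** Set $i=1$.

**Step 1:** Form a query of order at most $K$ as a function of the data and the earlier answers.

**Step 2:** Obtain its answer. If $i<T$, increase $i$ by one and return to Step 1.

**Step 3:** Output $\hat x\in\Omega$ as a function of the data and the answers. □

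The functions in Steps 1 and 3 are arbitrary. For comparison, we first record what known methods achieve.

**Proposition 1:** The following are possible with queries of order one.

(i) Suppose that in (2), $n\ge2$, $A$ is an orthogonal projector, $\|b\|=1$, and the optimal value is $v^*\le\sqrt n$. Then $O(\sqrt n\log n)$ queries give $\langle\mathbf 1,\hat x\rangle\le2v^*$ and $\|A\hat x-b\|\le2n^{-3/4}$.

(ii) Suppose that in (1), $\Omega=\mathbb R^n_+$, $0\preceq A\preceq LI$, and a minimizer $x^*$ has norm at most $R$. For $0<\varepsilon\le LR^2/2$, an error of at most $\varepsilon$ is reached in

$$O\bigl(\min\{\sqrt{LR^2/\varepsilon},\ \sqrt n\log(nLR^2/\varepsilon)\}\bigr)$$

queries.

(iii) Suppose that in (1), $\|A\|\le L$ and $f(0)-\inf_\Omega f\le\Delta$. Then $T$ queries give a $\sqrt{8L\Delta/T}$-K-T point.

**Proof:** We begin with (ii). The accelerated projected gradient method has error at most $2LR^2/(T+1)^2$ after $T$ gradients [2]. For the second bound we use the following result [12, Chapter 3]. If a convex quadratic varies by at most $v$ on a box, then logarithmic barrier path following from the center reaches error $\varepsilon\le v/2$ in $O(\sqrt n\log(nv/\varepsilon))$ Newton steps.

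The optimality conditions give $b^j\ge-LR$ for every $j$, and $x^{*j}=0$ whenever $b^j>LR$. Delete the latter variables and confine the others to $[0,R]$. Then $v=3nLR^2$ is admissible.

For (i), note that $v^*\ge\|b\|=1$. Apply (ii) to $\frac12\|Ax-b\|^2+n^{-2}\langle\mathbf 1,x\rangle$, with $L=1$, $R=\sqrt n$ and $\varepsilon=n^{-2}$. The value obtained is at most $2v^*n^{-2}$, which gives both inequalities.

For (iii), a projected gradient step from $x$ to $x'$ with step size $1/L$ decreases $f$ by at least $\frac L2\|x'-x\|^2$, and $x'$ is a $2L\|x'-x\|$-K-T point. Take the shortest of $T$ consecutive steps. □

All our hard problems are built from one object.

**Definition 3:** Let $N\ge2$ and $k\ge1$ be integers and let $0<\theta\le1/32$. Set

$$M\triangleq30003k,\qquad\rho\triangleq\frac1{2\sqrt k},\qquad\gamma\triangleq\frac\theta{\sqrt n}.\tag{5}$$

A *chain* is a sequence of pairs of vectors $(p_i,q_i)$ in $\mathbb R^n$, $i=0,\dots,N-1$, with the following properties.

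(C1) The $2N$ vectors are orthonormal, and each is orthogonal to $\mathbf 1$.

(C2) $\sum_i p_i\ge-\gamma\mathbf 1$ and $\sum_i q_i\ge-\gamma\mathbf 1$.

(C3) There are $2N$ nonnegative unit vectors $\bar p_i,\bar q_i$, with pairwise disjoint supports, such that each of $p_i-\bar p_i$ and $q_i-\bar q_i$ has Euclidean norm at most $\theta/\sqrt N$ and maximum norm at most $\theta\rho/N$.

(C4) Each $\bar p_i$ has at most $4k$ nonzero components. These are at most $\sqrt2\rho$, and at least $2k$ of them are at least $\rho$. Each $\bar q_i$ has at most $M$ nonzero components, and these are at most $\rho/64$.

We write $u_i\triangleq p_i-q_i$ and $w_i\triangleq p_i+q_i$. A point *misses the end* of the chain if it is orthogonal to $p_{N-1}$ and $q_{N-1}$. □

By (C1), the vectors $u_i,w_i$ are mutually orthogonal and have norm $\sqrt2$. Hence

$$a_0\triangleq u_0/\sqrt2,\qquad a_i\triangleq(u_i-w_{i-1})/2,\quad i=1,\dots,N-1,$$

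are orthonormal, and $\Pi\triangleq\sum_i a_ia_i^T$ is an orthogonal projector. Let $\ell(x)\triangleq\sqrt2\gamma\langle\mathbf 1,x\rangle$. We attach three problems to the chain:

$$\min\{\langle\mathbf 1,x\rangle\mid\Pi x=a_0,\ x\ge0\},\tag{6}$$

$$\min\Bigl\{f_1(x)\triangleq\tfrac12\|\Pi x-a_0\|^2+\frac{\ell(x)}{8N}+\frac{\|x\|^2}{256N^2}\ \Big|\ x\ge0\Bigr\},\tag{7}$$

$$\min\Bigl\{f_2(x)\triangleq\frac\rho{16}\langle\mathbf 1,x\rangle-\langle u_0,x\rangle-\sum_{i=1}^{N-1}\langle w_{i-1},x\rangle\langle u_i,x\rangle\ \Big|\ x\in[0,\rho]^n\Bigr\}.\tag{8}$$

Up to an additive constant, (7) and (8) have the form (1). Their Hessians are

$$\Pi+\frac{I}{128N^2}\qquad\text{and}\qquad-\sum_{i=1}^{N-1}(u_iw_{i-1}^T+w_{i-1}u_i^T),$$

and both have norm at most 2. The next two propositions show that a point which misses the end of the chain is a poor solution of each problem.

**Proposition 2:** The optimal value $v^*$ of (6) lies in $[1,\sqrt n]$, and the minimizer $x^*$ of (7) satisfies $\|x^*\|^2\le8N$. If $x\ge0$ misses the end of the chain, then

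(i) $\|\Pi x-a_0\|\ge1/\sqrt{8N}$ or $\langle\mathbf 1,x\rangle\ge100v^*$;

(ii) $f_1(x)-f_1(x^*)\ge1/(32N)$.

**Proof:** Let $x^\circ\triangleq\sqrt2(\sum_i p_i+\gamma\mathbf 1)$. By (C1) and (C2),

$$x^\circ\ge0,\quad\Pi x^\circ=a_0,\quad\ell(x^\circ)=2\theta^2\le\tfrac1{512},\quad\|x^\circ\|^2=2(N+\theta^2)\le4N.\tag{9}$$

Thus $1=\|a_0\|\le v^*\le\sqrt2\theta\sqrt n\le\sqrt n$. Also $f_1(x^*)\le f_1(x^\circ)\le1/(32N)$. The three terms of $f_1(x^*)$ are nonnegative, so $\|x^*\|^2\le8N$.

Now consider

$$y\triangleq a_0+\sqrt2\sum_{i=1}^{N-1}a_i=\frac{w_{N-1}}{\sqrt2}-\sqrt2\sum_{i=0}^{N-1}q_i.$$

We have $\Pi y=y$ and $\|y\|^2\le2N$. Since $x\ge0$ and $\langle w_{N-1},x\rangle=0$, (C2) gives $\langle y,x\rangle\le\ell(x)$. Therefore

$$1=\langle y,x\rangle+\langle y,a_0-\Pi x\rangle\le\ell(x)+\sqrt{2N}\,\|\Pi x-a_0\|.\tag{10}$$

One of the last two terms is at least $1/2$. Together with (9), this gives (i). In either case $f_1(x)\ge1/(16N)$, which gives (ii). □

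**Proposition 3:** There are absolute constants $C_1$ and $\theta_0\in(0,1/32]$ such that the following holds when $\theta\le\theta_0$. The optimal value of (8) is at least $f_2(0)-C_1N$, and no $(1/256)$-K-T point of (8) misses the end of the chain.

**Proof:** For $x$ in the box, put

$$P_i=\langle p_i,x\rangle,\quad Q_i=\langle q_i,x\rangle,\quad U_i=P_i-Q_i,\quad W_i=P_i+Q_i.$$

Define $\bar P_i,\bar Q_i,\bar U_i,\bar W_i$ in the same way from $\bar p_i,\bar q_i$. Set $W_{-1}=\bar W_{-1}=1$ and $U_N=\bar U_N=0$. By (C4) and the Cauchy-Schwarz inequality,

$$0\le\bar P_i\le\rho\sqrt{4k}=1,\qquad0\le\bar Q_i\le\rho\sqrt M\le100.\tag{11}$$

Let $\sigma=\rho\langle\mathbf 1,x\rangle$, so that $\|x\|^2\le\sigma$. If $A$ is the Hessian of $f_2$, then (C3) and (11) give

$$|\langle x,Ax\rangle|\le2\sum_i(P_i^2+Q_i^2)\le40004N+8\theta^2\sigma\le40004N+\sigma/64.$$

Also $|U_0|\le\sqrt{2\sigma}\le\sigma/64+32$. Hence

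$$\min\{f_2(x),\langle\nabla f_2(x),x\rangle\}\ge\sigma/32-C_1N.\tag{12}$$

Since $f_2(0)=0$, the first assertion follows.

Now let $x$ be a $(1/256)$-K-T point. Taking $y=0$ in (3) and using (12), we find $\sigma/32-C_1N\le\sqrt\sigma$. Thus $\|x\|\le C_2\sqrt N$, and by (C3),

$$|P_i-\bar P_i|\le C_2\theta,\qquad|Q_i-\bar Q_i|\le C_2\theta.\tag{13}$$

The gradient is

$$\nabla f_2(x)=\frac\rho{16}\mathbf 1-\sum_{i=0}^{N-1}\bigl[(U_{i+1}+W_{i-1})p_i+(U_{i+1}-W_{i-1})q_i\bigr].$$

Its scalar coefficients are bounded by an absolute constant, by (11) and (13). Replacing $p_i,q_i$ by $\bar p_i,\bar q_i$ therefore changes each component by $O(\theta\rho)$, by (C3). Replacing the coefficients by their barred versions then changes each component by $O(\theta\rho)$, by (13), (C4) and the disjointness of the supports. Consequently,

$$\nabla f_2(x)=\frac\rho{16}\mathbf 1-\sum_i\bigl[(\bar U_{i+1}+\bar W_{i-1})\bar p_i+(\bar U_{i+1}-\bar W_{i-1})\bar q_i\bigr]+\xi,\tag{14}$$

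where $\|\xi\|_\infty\le C_3\theta\rho$. The constants do not depend on $\theta$. Choose $\theta_0$ so that $C_3\theta_0\le1/64$ and $C_2\theta_0<1/4$.

We next show that every $\bar Q_i$ is small. By (11), $\bar U_{i+1}-\bar W_{i-1}\le1$. Hence, by (14) and (C4), the components of the gradient on the support of $\bar q_i$ are at least $\rho/32$. Let $x'$ equal $x$ on this support and zero elsewhere. Taking $y=x-x'$ in (3) gives

$$\tfrac1{32}\|x'\|^2\le\tfrac\rho{32}\langle\mathbf 1,x'\rangle\le\tfrac1{256}\|x'\|.\tag{15}$$

Thus $\bar Q_i\le\|x'\|\le1/8$, and $\bar U_i\ge-1/8$ for all $i$.

Finally, suppose that $\bar W_{i-1}\ge1/4$, as is true for $i=0$. Then $\bar U_{i+1}+\bar W_{i-1}\ge1/8$. Choose $2k$ indices at which $\bar p_i^j\ge\rho$. By (14), the components of the gradient at these indices are at most $-\rho/32$. Let $x''$ equal $\rho\mathbf 1-x$ at these indices and zero elsewhere. Taking $y=x+x''$ in (3), we obtain (15) with $x''$ in place of $x'$. Hence

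$$\bar W_i\ge\bar P_i\ge2k\rho^2-\|x''\|\ge3/8.$$

By induction, $\bar P_{N-1}\ge3/8$. It follows from (13) that $P_{N-1}>0$. □

From now on $\theta=\theta_0$. It remains to construct, for a given algorithm, a chain whose end the algorithm misses.

## 3. HIDING THE END OF THE CHAIN

The answer to a query depends nonlinearly on a change in $A$. The first lemma shows that the vectors on which the query tests $A$ nevertheless lie in the span of a few fixed vectors and a few linear images of the new direction.

**Lemma 1:** Let a query of order at most $K$, a symmetric matrix $A'$ and a vector $w'$ be given. There exist a subspace $V$ of dimension at most $3K+18K^2$, and a set $\mathcal B$ of at most $18K^2$ matrices, with the following property. For every vector $u$ and every symmetric $E$ with range in $\operatorname{span}\{u,w'\}$, there is a subspace

$$X\subset V+\operatorname{span}\{Bu\mid B\in\mathcal B\},\qquad\dim X\le3K,\tag{16}$$

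such that the query has the same answer for all symmetric $A$ that agree with $A'+E$ on $X$.

**Proof:** Consider the following system in $\zeta=(z,r,y)$:

$$S(A)z+r=d,\qquad S(A)^Tr=0,\qquad z=S(A)^Ty.$$

It is solvable for every $A$, and every solution has $z=S(A)^+d$. For symmetric $A$ it can be written as

$$\tilde S(A)\zeta=\tilde d,\qquad\tilde S(A)=\tilde S_0+\sum_{l=1}^{3K}\tilde G_lA\tilde H_l,\tag{17}$$

where the vectors $\tilde H_l\zeta$ include all the vectors $H_lz$.

Let $\Sigma=\tilde S(A')$, and let $\Lambda=I-\Sigma^+\Sigma$ be the orthogonal projector onto its kernel. With $l,m$ ranging over $1,\dots,3K$, define

$$\mathcal B=\{\tilde H_m\Sigma^+\tilde G_l,\ \tilde H_m\Lambda\tilde H_l^T\},\qquad V=\operatorname{span}\bigl(\{\tilde H_m\Sigma^+\tilde d\}\cup\{Bw'\mid B\in\mathcal B\}\bigr).$$

Given $u$ and $E$, let $\zeta$ be the solution of least norm of (17) for $A=A'+E$, and let $X$ be the span of the $\tilde H_m\zeta$. Then $\zeta=\tilde S(A'+E)^T\chi$ for some $\chi$. Since $\Lambda\Sigma^T=0$,

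$$\zeta=\Sigma^+\Sigma\zeta+\Lambda\zeta=\Sigma^+\tilde d-\sum_l\Sigma^+\tilde G_l(E\tilde H_l\zeta)+\sum_l\Lambda\tilde H_l^T(E\tilde G_l^T\chi).$$

The vectors in parentheses lie in $\operatorname{span}\{u,w'\}$. Multiplying by $\tilde H_m$ proves (16).

If $A$ agrees with $A'+E$ on $X$, then the products $A\tilde H_l\zeta$ are unchanged. Hence $\zeta$ still solves (17), and the answer is unchanged. □

In view of (16), we want $w=p+q$ to be orthogonal to $Bu=B(p-q)$ for every $B\in\mathcal B$, while $p$ and $q$ remain almost nonnegative. We build them from vectors close to coordinate vectors. The reweighting of rows in the next proof is a form of the one in [5].

**Lemma 2:** Let $J\subset\{1,\dots,n\}$, let $0<\alpha\le1$, and let $V\subset\mathbb R^n$ be a subspace with $2\dim V<\alpha|J|$. There exist $j\in J$ and a unit vector $v\perp V$, supported in $J$, such that

$$\|v-e_j\|_\infty\le\alpha,\qquad\|v-e_j\|^2\le\alpha.$$

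**Proof:** We may assume $V\ne\{0\}$. Let the columns of $Z$ be a basis of $V$, and denote the rows of $Z$ by $z_l^T$. For $\delta>0$, minimize

$$\log\det\Gamma-\frac\alpha2\sum_{l\in J}\log\omega_l,\qquad\Gamma\triangleq\delta I+\sum_{l\in J}\omega_lz_lz_l^T,$$

over $\omega\in(0,1]^J$. A minimizer exists, because the function tends to infinity when any $\omega_l$ tends to zero. At a minimizer,

$$\tau_l\triangleq\omega_l\langle z_l,\Gamma^{-1}z_l\rangle\le\alpha/2,$$

with equality whenever $\omega_l<1$. Since $\sum_l\tau_l\le\dim V<\alpha|J|/2$, some $j\in J$ has $\omega_j=1$.

Define $y^l=\omega_l\langle z_l,\Gamma^{-1}z_j\rangle$ for $l\in J$, and $y^l=0$ otherwise. For $l\in J$ we have $|y^l|\le\sqrt{\omega_l\tau_l\tau_j}$. Since also $\omega_l^2\le\omega_l$,

$$\|y\|_\infty\le\alpha/2,\qquad\|y\|^2\le\langle\Gamma^{-1}z_j,(\Gamma-\delta I)\Gamma^{-1}z_j\rangle\le\tau_j=y^j.\tag{18}$$

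Moreover, $Z^T(e_j-y)=\delta\Gamma^{-1}z_j$, and the squared norm of this vector is at most $\delta\tau_j$.

Let $\delta\to0$ along a sequence for which $j$ is constant and $y$ converges. The limit satisfies $e_j-y\perp V$, $\|y\|_\infty\le\alpha/2$ and $\|y\|^2\le y^j$. In particular,

$$\tfrac12\le1-y^j\le\|e_j-y\|\le1.$$

Put $v=(e_j-y)/\|e_j-y\|$. Then $1-\alpha/2\le v^j\le1$, the other components have absolute value at most $\alpha$, and $\|v-e_j\|^2=2-2v^j\le\alpha$. □

Next we make the given matrices diagonal on a family of such vectors, and then balance their diagonal entries. Knill, Laflamme and Viola [9] use this two-stage device to construct quantum codes. Our balancing step uses the vertex argument of Beck and Fiala [3].

**Lemma 3:** Let $\mathcal B$ be a set of at most $k-1$ matrices of size $n\times n$. Let $0<\alpha\le1$, and suppose that an index set $J$ and a subspace $V$ satisfy

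$$2(\dim V+2kM)<\alpha(|J|-M).\tag{19}$$

Then there are orthonormal vectors $p,q\perp V$, supported in $J$, such that

$$\langle p+q,B(p-q)\rangle=0\qquad\forall B\in\mathcal B.\tag{20}$$

There are also nonnegative unit vectors $\bar p,\bar q$, with disjoint supports containing together at most $M$ indices of $J$, which satisfy (C4) and

$$\|p-\bar p\|_\infty,\ \|q-\bar q\|_\infty\le\alpha\sqrt M,\qquad\|p-\bar p\|^2,\ \|q-\bar q\|^2\le\alpha M.\tag{21}$$

**Proof:** Apply Lemma 2 successively $M$ times to obtain vectors $v_1,\dots,v_M$ and distinct indices $j_1,\dots,j_M$. At each application, remove the earlier indices from $J$. Also adjoin to $V$ every earlier vector $v_a$ and its images $Bv_a$ and $B^Tv_a$, for $B\in\mathcal B$. Condition (19) permits all these applications. The $v_a$ are orthonormal, and

$$\langle v_a,Bv_{a'}\rangle=0\qquad\text{for }a\ne a',\ B\in\mathcal B.\tag{22}$$

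Consider the polytope of vectors $\mu\in[-10^{-4},1]^M$ such that

$$\sum_a\mu^a=0,\qquad\sum_a\mu^a\langle v_a,Bv_a\rangle=0\quad\forall B\in\mathcal B.\tag{23}$$

It contains zero, so it has a vertex $\mu$. Since (23) has at most $k$ equations, at most $k$ components of $\mu$ lie strictly between their bounds.

The numbers $(10^4\mu^a+1)/10001$ lie in $[0,1]$ and sum to $M/10001=3k$. At most $k$ of them are fractional. Hence between $2k$ and $3k$ components of $\mu$ equal one, and at most $4k$ are positive. Define $s>0$ by

$$s^2=\sum_{\mu^a>0}\mu^a=\sum_{\mu^a<0}|\mu^a|,$$

so that $2k\le s^2\le4k$. Set

$$p=\frac1s\sum_{\mu^a>0}\sqrt{\mu^a}\,v_a,\qquad q=\frac1s\sum_{\mu^a<0}\sqrt{|\mu^a|}\,v_a.$$

Define $\bar p,\bar q$ by the same formulas with $e_{j_a}$ in place of $v_a$. Both pairs are orthonormal, and (20) follows from (22) and (23).

Property (C4) follows from $\rho\le1/s\le\sqrt2\rho$ and $\sqrt2/100<1/64$. In each formula the coefficients have sum of squares one, so their sum is at most $\sqrt M$. The triangle inequality and Lemma 2 now give (21). □

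Simply adding the errors (21) along the chain would give (C2) only for $N$ of order $n^{1/4}$. To reach $\sqrt n$, we make each new pair orthogonal to the accumulated errors, and we stop using a coordinate once its error is too large.

**Lemma 4:** Suppose that

$$\theta\sqrt n\ge100\sqrt M\,(r+N+kM).\tag{24}$$

For $i=0,\dots,N-1$ in turn, let a subspace $V_i$ of dimension at most $r$ and a set $\mathcal B_i$ of at most $k-1$ matrices be presented. They may depend on the earlier pairs. Then one can respond at each step with $p_i,q_i\perp V_i$, satisfying (20) for $\mathcal B_i$, so that the pairs form a chain.

**Proof:** Put $\alpha=\gamma/(2\sqrt M)$. Before step $i$, let

$$g=\sum_{l<i}(p_l-\bar p_l),\qquad h=\sum_{l<i}(q_l-\bar q_l).$$

We maintain the inequalities

$$\|g\|_\infty,\ \|h\|_\infty\le\gamma,\qquad\|g\|^2,\ \|h\|^2\le2i\gamma\sqrt M,\tag{25}$$

which hold for $i=0$.

Let $J$ consist of the indices $j$ that lie outside the supports of all earlier $\bar p_l,\bar q_l$ and satisfy $|g^j|,|h^j|\le\gamma/2$. By (25) and (24), each of $g,h$ excludes at most $8N\sqrt M/\gamma\le0.08n$ indices. The earlier supports exclude at most $(N-1)M$ indices, and $NM\le n/100$. Hence $|J|-M\ge n/2$, and

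$$\alpha(|J|-M)\ge\frac{\theta\sqrt n}{4\sqrt M}\ge25(r+N+kM).$$

Let $V$ be spanned by $V_i$, the vectors $\mathbf 1,g,h$, and all earlier $p_l,q_l$. Its dimension is at most $r+2N+1$, so (19) holds. Take $p_i,q_i,\bar p_i,\bar q_i$ from Lemma 3.

By (21), $p_i-\bar p_i$ has maximum norm at most $\gamma/2$ and squared norm at most $\gamma\sqrt M/2$. It is supported in $J$, so the first bound on $g$ in (25) persists. Furthermore, $\langle g,p_i\rangle=0$ and $|\langle g,\bar p_i\rangle|\le\gamma\sqrt M/2$. Therefore

$$\|g+p_i-\bar p_i\|^2=\|g\|^2-2\langle g,\bar p_i\rangle+\|p_i-\bar p_i\|^2\le\|g\|^2+2\gamma\sqrt M.$$

The same argument applies to $h$, and the induction is complete.

Properties (C1) and (C4), and the disjointness in (C3), hold by construction. Property (C2) follows from (25) after the last step, because $\bar p_i,\bar q_i\ge0$. Finally, (24) gives $\gamma\sqrt M\le\theta^2/N$. Since $\rho\ge1/\sqrt M$, the error bounds in (C3) follow from (21). □

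We can now play this construction against an algorithm.

**Theorem 1:** There is an absolute constant $C_0$ with the following property. Let

$$n\ge C_0K^4(T+K^3)^2,\qquad N=T+2,\qquad k=18K^2+1.\tag{26}$$

Fix one of the problem families (6), (7), (8), and any deterministic method conforming to the Algorithm Model. Then there is a chain such that the output of the method, on the problem attached to that chain, misses its end.

**Proof:** Set $r=3KT+18K^2$. The right side of (24) is $O(K^2(T+K^3))$, so (26) implies (24) when $C_0$ is large enough. We choose all pairs by Lemma 4.

In each family, the data shown to the method depend on the chain only through $(p_0,q_0)$. The matrix has the form

$$A=A_0+E_1+\dots+E_{T+1}.$$

Here $A_0$ is determined by $(p_0,q_0)$. Each $E_i$ is symmetric, is determined by $u_i$ and $w_{i-1}$, and has range in their span. Write $A_i=A_0+E_1+\dots+E_i$.

Choose $(p_0,q_0)$ with $V_0=\{0\}$ and $\mathcal B_0=\emptyset$, and start the method. When it presents query $i$, where $1\le i\le T$, apply Lemma 1 with $A'=A_{i-1}$ and $w'=w_{i-1}$ to obtain $V$ and $\mathcal B$. Choose $(p_i,q_i)$ with

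$$V_i=V+X_1+\dots+X_{i-1},\qquad\mathcal B_i=\mathcal B.$$

Give the method the answer for the matrix $A_i$. Let $X_i$ be the subspace supplied by Lemma 1 for $u=u_i$ and $E=E_i$. By (16) and (20),

$$w_i\perp X_i.\tag{27}$$

After $T$ answers the method outputs $\hat x$. Choose the last pair with

$$V_{T+1}=X_1+\dots+X_T+\operatorname{span}\{\hat x\},\qquad\mathcal B_{T+1}=\emptyset.$$

All the $V_i$ have dimension at most $r$. We have therefore built a chain, and $\hat x$ misses its end.

It remains to check that the answers were correct for the final matrix. Let $l>i$. Then $u_l\perp X_i$ by the choice of $V_l$. Also $w_{l-1}\perp X_i$, by (27) when $l=i+1$ and by the choice of $V_{l-1}$ otherwise. Hence $E_l$ vanishes on $X_i$, and $A$ agrees with $A_i$ there. By Lemma 1, answer $i$ is correct for $A$. Being deterministic, the method makes exactly this run on the final problem. □

The results announced in the introduction follow.

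**Theorem 2:** Let $T,K\ge1$, $n\ge C_0K^4(T+K^3)^2$ and $L,R,\Delta>0$. For every deterministic method conforming to the Algorithm Model, there are problems on which its output $\hat x$ behaves as follows.

(i) There is a linear program (2), with $A$ an orthogonal projector, $\|b\|=1$ and optimal value $v^*\in[1,\sqrt n]$, for which

$$\|A\hat x-b\|\ge\frac1{\sqrt{8(T+2)}}\qquad\text{or}\qquad\langle\mathbf 1,\hat x\rangle\ge100v^*.$$

(ii) There is a problem (1) on $\mathbb R^n_+$, with $0\prec A\preceq LI$, condition number at most $129(T+2)^2$ and minimizer $x^*$ of norm at most $R$, for which

$$f(\hat x)-f(x^*)\ge\frac{LR^2}{512(T+2)^2}.$$

(iii) There is a problem (1) on a box, with $\|A\|\le L$ and $f(0)-\min_\Omega f\le\Delta$, for which $\hat x$ is not a $c\sqrt{L\Delta/(T+2)}$-K-T point.

**Proof:** Part (i) follows from Theorem 1 and Proposition 2.

For the other parts, use the costs $\frac L2s^2f_1(x/s)$ and $\frac L2s^2f_2(x/s)$, and scale the feasible set by $s$. The number $s$ will not depend on the chain. A method for the scaled family thus gives a method for the original family, with queries of the same number and order, and Theorem 1 applies.

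For (ii), take $s^2=R^2/(8N)$. By Proposition 2, the minimizer has norm at most $R$, and the error is at least $Ls^2/(64N)=LR^2/(512N^2)$. The condition number is $1+128N^2$.

For (iii), take $s^2=2\Delta/(C_1LN)$. By Proposition 3, the initial gap is at most $\Delta$, and $\hat x$ is not an $(Ls/512)$-K-T point. □

**Corollary:** Fix $K$. For the convex class in Proposition 1(ii), let $T^*$ be the least number of queries of order at most $K$ with which a deterministic method can guarantee error at most $\varepsilon$. If $n$ and $LR^2/\varepsilon$ exceed a constant depending only on $K$, then

$$c_K\min\Bigl\{\sqrt{LR^2/\varepsilon},\ \sqrt n\Bigr\}\le T^*\le C_4\min\Bigl\{\sqrt{LR^2/\varepsilon},\ \sqrt n\log(nLR^2/\varepsilon)\Bigr\},$$

where $c_K>0$ depends only on $K$.

**Proof:** Combine Theorem 2(ii) with Proposition 1(ii). □

The order $K$ enters Theorem 2 only through the dimension. In high enough dimension, a long Krylov run or a large batch of simultaneous systems at each step improves none of the three bounds. Nor is the difficulty in (6) caused by the lack of a starting point: $a_0+2\mathbf 1$ is strictly feasible and is known before the first query.

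The model has limits that should be kept in mind. It counts successive solves, even when they share a factorization. The matrices have real entries, and we have not tried to make the constants small. The proof also depends on determinism, since the chain is fitted to the queries. In particular, the theorem does not apply to the method of Lee and Sidford [10], which estimates leverage scores by random projections. We do not know whether a bound of order $\sqrt n$ holds for randomized methods on some other family of problems.

## 4. CONCLUSION

Equality constraints in a quadratic program cost one linear system. For deterministic methods that reach the matrix only through linear systems of bounded order, $n$ sign constraints cost between order $\sqrt n$ and order $\sqrt n\log n$ systems in the linear and convex cases, at inverse polynomial accuracy. Below order $\sqrt n$, exact Newton steps have the same worst-case rates as gradient steps, for convex and nonconvex costs alike. Within this model, no multiplier formula or penalty rule can extend Fletcher's one-step termination to inequalities, and no choice of barrier can remove the factor $\sqrt n$ from interior point methods.
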